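# Optimal Control under Stochastic Target Constraints: a Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the viscosity characterization, due to Bouchard, Elie and Imbert, of the value function of a control problem with an almost sure terminal constraint. The setting is theirs: Lipschitz coefficients, a Borel reward of quadratic growth, a closed and possibly unbounded control set, and a viability domain bounded by a continuous graph. Beyond standard stochastic calculus, the proof uses only the measurable section theorem. Two conditions that are tacit in the original argument have to be added. The supersolution part needs an integrability condition on the least $L^2$ cost of reaching the target, which is automatic when the control set is bounded. At the boundary, the subsolution part needs the upper envelope to dominate the value function, which is automatic when the reward is lower semicontinuous. Examples show that the statement is false if either condition is dropped.

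**Key words:** optimal control, stochastic target, state constraint, discontinuous viscosity solutions.

**Mathematical subject classifications:** 93E20, 49L25.

## 1 Introduction

This note concerns the value function
$$V(t,z)=\sup\big\{\mathbb E[f(Z^\nu_{t,z}(T))]\ :\ g(Z^\nu_{t,z}(T))\ge 0\ \text{ a.s.}\big\}$$
of a controlled diffusion $Z^\nu=(X^\nu,Y^\nu)$ in $\mathbb R^d\times\mathbb R$. The controls are square integrable, $f$ and $g$ are Borel, and $g$ is non-decreasing in $y$. The points from which the constraint can be met form a set $D$ bounded below by the graph of a function $w$, assumed continuous. The main theorem of Bouchard, Elie and Imbert [5, Theorem 3.1] states that $V$ is a discontinuous viscosity solution of the Hamilton-Jacobi-Bellman equation above this graph, with conditions on the graph and at time $T$. Everything said here about [5] refers to its March 2009 version; we have not compared it with the journal version.

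The proof in [5] has three layers. The first adapts the geometric dynamic programming principle of Soner and Touzi [15]. The second is a dynamic programming principle for $V$, obtained from upper semianalytic functions and universally measurable selectors. The third consists of five separate viscosity arguments.

The later methods known to us either assume more or use more machinery. The covering arguments of Bouchard and Touzi [9] and Bouchard and Nutz [8] require a semicontinuous expected reward. The stochastic Perron method [3, 4, 14] identifies $V$ through a comparison principle, which is not assumed here. El Karoui and Tan [12] obtain dynamic programming for measurable data, including state constraints, through analytic families of laws and martingale problems. Among recent papers, [1] refers to [5] for the viscosity inequalities and [2] takes them as hypotheses.

The proof below rests on three observations.

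1. Give the reward the value $-\infty$ outside the target. One formula for restarting at a stopping time then does the work of both dynamic programming principles. We only select controls that beat a given continuous function, and we select them in one fixed space. No measurability of $V$ or $D$ is needed.
2. After a perturbation of the test function that is linear in time, the equation and the terminal condition have the same proof. The subsolution argument no longer has to keep track of the constraint.
3. The operator in the boundary supersolution inequality is identically $+\infty$. That inequality therefore needs no argument about $V$ or its test functions.

**We do not prove the statement exactly as printed in [5], because it is false.** Section 4 gives two counterexamples. In one, the upper envelope of $V$ ignores the values of $V$ on the boundary. In the other, pasting square integrable controls destroys square integrability. We prove every assertion of the theorem after adding condition (3.1) and Assumption 2.1. Each of these follows from a step asserted in [5], so all cases in which the original argument is valid are covered.

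Most of the ingredients are borrowed. Infinite penalties are classical, and selecting and pasting controls is the method of [15]. Replacing $V$ by a test function comes from [9]. Using a default control on a small event appears in [8, 9]. The conditioning formula goes back to Fleming and Souganidis [13], and our proof of it follows Claisse, Talay and Tan [11, Section 4]. A linear perturbation at the terminal time is used in [4].

Bouchard, Gnecco Heredia, Moreau and Pham [7, Introduction] have already remarked, for constraints in expectation, that the boundary condition of [5] is void. We prove a precise form of this remark by the argument that gives the subsolution property of $w$ in [6, 16], a variant of which appears in [5, Section 6.2.1].

Section 2 sets up the problem and Section 3 states the theorem. Section 4 contains the counterexamples. The whole proof is in Section 5, which does not depend on Section 4.

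**Notations.** Points of $S:=[0,T]\times\mathbb R^{d}\times\mathbb R$ are written $p=(t,z)=(t,x,y)$, and likewise $p_0=(t_0,z_0)=(t_0,x_0,y_0)$. Derivatives in space are denoted by $D\varphi$ and $D^2\varphi$. The lower and upper semicontinuous envelopes of $f$ are $f_*$ and $f^*$, and similarly for $H$ below. We set $\inf\emptyset=+\infty$.

## 2 The control problem and its domain

### 2.1 Problem formulation

Let $\Omega$ be the space of continuous paths $[0,T]\to\mathbb R^d$ starting at $0$, with Wiener measure $\mathbb P$, coordinate process $W$ and augmented filtration $(\mathcal F_s)$. Fix a closed set $U\subset\mathbb R^d$ and a point $u_*\in U$.

A control is a progressively measurable $U$-valued process $\nu$ with
$$\|\nu\|^2:=\mathbb E\int_0^T|\nu_s|^2ds<\infty .$$
The set $\mathcal U$ of controls is closed in a separable Hilbert space, hence Polish. The controls independent of $\mathcal F_t$ form the subset $\mathcal U^t$.

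For $p=(t,z)\in S$, the process $Z^\nu_p=(X,Y)$ starts from $z$ at time $t$ and solves
$$dX=\mu_X(X,\nu)\,ds+\sigma_X(X,\nu)\,dW,\qquad dY=\mu_Y(Z,\nu)\,ds+\sigma_Y(Z,\nu)^\top dW. \tag{2.1}$$
The coefficients are Lipschitz in all their arguments. We write $\mu_Z,\sigma_Z$ for the coefficients of the pair.

By the usual estimates, $\sup_s|Z^\nu_p(s)|\in L^2(\Omega)$, and $(s,z,\nu)\mapsto Z^\nu_{0,z}(s)$ is continuous into $L^2(\Omega)$. Moreover $X$ does not depend on $y$, and $Y$ is non-decreasing in $y$, since the difference of two solutions solves a homogeneous linear equation with bounded coefficients.

Let $f,g:\mathbb R^{d+1}\to\mathbb R$ be Borel, with $f$ of quadratic growth and $g$ non-decreasing in $y$. Define
$$\bar f:=\begin{cases}f&\text{on }\{g\ge0\},\\-\infty&\text{on }\{g<0\},\end{cases}\qquad J(p;\nu):=\mathbb E[\bar f(Z^\nu_p(T))],\qquad V(p):=\sup_{\nu\in\mathcal U^t}J(p;\nu).$$
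Then $J(p;\nu)$ is finite if $\nu$ meets the constraint almost surely, and is $-\infty$ otherwise. So $V$ is the value function of [5], extended by $-\infty$, and $V(T,\cdot)=\bar f$.

### 2.2 The viability domain and the cost of reaching the target

Set $D:=\{V>-\infty\}$ and, for $t<T$, $w(t,x):=\inf\{y:(t,x,y)\in D\}$. The following hypothesis of [5] is in force throughout.

**Standing assumption.** The function $w$ extends to a continuous real function on $[0,T]\times\mathbb R^d$, still denoted by $w$, and $g(\cdot,w(T,\cdot))\ge0$.

Consider the subsets of $S$
$$O:=\{y>w(t,x)\},\qquad \bar O:=\{y\ge w(t,x)\},\qquad \partial_ZD:=\{t<T,\ y=w(t,x)\}.$$
Monotonicity in $y$ and the definition of $w$ give
$$O\subset D,\qquad D\cap\{t<T\}\subset\bar O. \tag{2.2}$$

The least cost of reaching the target from $z$ in time $T-t$ is
$$c(p):=\inf\big\{\|\alpha\|^2\ :\ \alpha\in\mathcal U,\ g(Z^\alpha_{0,z}(T-t))\ge0\ \text{ a.s.}\big\}.$$

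**Assumption 2.1.** Let $p\in S$, let $\nu\in\mathcal U^t$ be bounded, and let $\theta$ be a $[t,T]$-valued stopping time such that $(\theta,Z^\nu_p(\theta))$ takes its values in a compact subset of $O$. Then $c(\theta,Z^\nu_p(\theta))$ is a.s. bounded above by an integrable $\mathcal F_\theta$-measurable random variable.

**Remark 2.1.** The assumption holds when $U$ is bounded, and more generally when $c$ is locally bounded on $O$.

It also holds whenever the geometric dynamic programming principle [5, Theorem 2.1] does. That principle continues $\nu$ after $\theta$ into a control $\tilde\nu\in\mathcal U$ meeting the constraint. By (5.2) and Lemma 5.1(i) below, $\mathbb E[\int_0^T|\tilde\nu_s|^2ds\,|\,\mathcal F_\theta]+T|u_*|^2$ is then a majorant.

## 3 Viscosity characterization

### 3.1 Operators and envelopes

For $u\in U$, $q\in\mathbb R^{d+1}$ and a symmetric matrix $A$, set
$$H^u(z,q,A):=-\langle\mu_Z(z,u),q\rangle-\tfrac12\mathrm{Tr}[\sigma_Z\sigma_Z^\top(z,u)A],\qquad H:=\inf_{u\in U}H^u .$$
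As an infimum of continuous functions, $H$ satisfies $H^*=H<\infty$. For $\varphi\in C^{1,2}(S)$, write $H\varphi(p)$ for $H(z,D\varphi(p),D^2\varphi(p))$, and similarly for the other operators. The generator is $\mathcal L^u\varphi:=\partial_t\varphi-H^u\varphi$.

Let $\mathcal W^*(t_0,x_0)$ be the set of $\phi\in C^{1,2}([0,T]\times\mathbb R^d)$ such that $w-\phi$ has a strict local maximum, equal to $0$, at $(t_0,x_0)$. For $v\in\mathbb R^d$ and $\gamma>0$, put
$$\mathcal N_0(z,v):=\{u\in U:\sigma_Y(z,u)=\sigma_X(x,u)^\top v\},$$
$$U_\gamma(p,\phi):=\{u\in\mathcal N_0(z,D\phi(t,x)):\mathcal L^u(y-\phi)(p)\ge\gamma\}.$$
The boundary operator, in the form [5, (3.4)], is
$$F^{\phi*}(p,q,A):=\limsup_{(p',q',A')\to(p,q,A),\ \gamma\downarrow0}\ \ \inf_{u\in U_\gamma(p',\phi)}H^u(z',q',A').$$

For $p\in\bar O$, define
$$V_*(p):=\liminf_{\substack{p'\to p\\ p'\in O,\ t'<T}}V(p'),\qquad V^*(p):=\limsup_{\substack{p'\to p\\ p'\in O,\ t'<T}}V(p'),\qquad \bar V(p):=\limsup_{\substack{p'\to p\\ p'\in D,\ t'<T}}V(p'),$$
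where $p'=p$ is allowed. The first two are the envelopes of [5].

Since $O$ is open in $S$, we have $\bar V=V^*$ on $O$. Since $V^*$ is upper semicontinuous, we have $\bar V=V^*$ on all of $\bar O$ as soon as
$$V\le V^*\quad\text{on }\partial_ZD. \tag{3.1}$$

**Remark 3.1.** Condition (3.1) is the inequality "$J\le V^*$" used in the proof of [5, Theorem 6.1]. It holds if $f$ is lower semicontinuous, or non-decreasing in $y$.

To see this, let $\nu\in\mathcal U^t$ meet the constraint from $p\in\partial_ZD$, and put $p_n:=(t,x,y+1/n)\in O$. Then $\nu$ meets the constraint from $p_n$, and $Y^\nu_{p_n}(T)\downarrow Y^\nu_p(T)$ a.s. The growth of $f$ allows the use of Fatou's lemma, which gives $J(p;\nu)\le\liminf_nJ(p_n;\nu)\le V^*(p)$.

### 3.2 Main result

The next hypothesis is Assumption 3.1 of [5].

**Assumption 3.1.** Let $\chi:[0,T]\times\mathbb R^d\to\mathbb R^d$ be Lipschitz, and suppose that $\mathcal N_0(z,\chi(t,x))\neq\emptyset$ for all $p$ near $p_0$. Then, for any $u_0\in\mathcal N_0(z_0,\chi(t_0,x_0))$ and $\varepsilon>0$, there is a Lipschitz map $\hat u$ on a neighborhood of $p_0$ with $\hat u(p)\in\mathcal N_0(z,\chi(t,x))$ and $|\hat u(p_0)-u_0|\le\varepsilon$.

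**Theorem 3.1.** *In the setting of Section 2.1, let the standing assumption hold and let $\varphi\in C^{1,2}(S)$. Extrema are taken relative to $\bar O$.*

1. *Under Assumption 2.1, if $V_*-\varphi$ has a local minimum equal to $0$ at $p_0\in O$, then*
$$\begin{cases}(-\partial_t\varphi+H^*\varphi)(p_0)\ge0&\text{if }t_0<T,\\ \varphi(p_0)\ge f_*(z_0)&\text{if }t_0=T.\end{cases} \tag{3.2}$$

2. *Under Assumptions 2.1 and 3.1, if $p_0\in\partial_ZD$ and $\phi\in\mathcal W^*(t_0,x_0)$, then $F^{\phi*}(p_0,\cdot,\cdot)\equiv+\infty$. In particular,*
$$(-\partial_t\varphi+F^{\phi*}\varphi)(p_0)\ge0. \tag{3.3}$$

3. *If $\bar V-\varphi$ has a local maximum equal to $0$ at $p_0\in\bar O$, then*
$$\begin{cases}(-\partial_t\varphi+H_*\varphi)(p_0)\le0&\text{if }t_0<T,\\ \varphi(p_0)\le f^*(z_0)&\text{if }t_0=T\text{ and }H_*\varphi(p_0)>-\infty.\end{cases} \tag{3.4}$$
*The same therefore holds for $V^*$ at every point of $O$ and, under (3.1), at every point of $\bar O$.*

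Parts 1 and 2 give assertions (3.7)–(3.8) of [5], and part 3 gives (3.9)–(3.10). In particular, the theorem of [5] holds as printed when $U$ is bounded and $f$ is lower semicontinuous or non-decreasing in $y$.

## 4 Two counterexamples

Both examples have $d=1$ and $g(x,y)=y$, and satisfy all the hypotheses of [5, Theorem 3.1].

### 4.1 Condition (3.1) cannot be dropped

Take $U=[0,\infty)$, $f=\mathbf 1_{\{x\ge1,\,y\le0\}}$ and
$$dX=(1+\nu)\,ds,\qquad dY=-\min(\nu,X^-)\,ds .$$
Then $D=\{y\ge0\}$, $w=0$ and $\mathcal N_0=U$. If $x\ge0$ and $y>0$, then $Y$ is constant and $V(p)=0$.

If $t-T<x<0$ and $y>0$ is small enough, then $V(p)=1$. Indeed, use $\nu=1$ until $Y$ reaches $0$, which happens while $X<0$. Then use $\nu=0$ until $X$ reaches $0$, and finish with a large constant control.

Hence $V^*\le1$, $V^*=0$ on $\{x>0\}$, and $V^*(p_0)=1$ at $p_0=(t_0,0,0)$ for every $t_0\in[0,T]$. So $\varphi:=1-x+|p-p_0|^2$ touches $V^*$ strictly from above at $p_0$.

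For $q$ near $(-1,0)$ we have $H(z,q,A)=-q_1$. Therefore
$$(-\partial_t\varphi+H_*\varphi)(p_0)=1,\qquad \varphi(p_0)=1>0=f^*(0,0).$$
Both lines of (3.4) fail for $V^*$.

### 4.2 Assumption 2.1 cannot be dropped

Take $T=1$ and $\mathcal E_s:=\exp(W_s-s/2)$. For $m\ge1$, let $\pi_m>0$ be the probability that $\mathcal E\le1/(4m^3)$ throughout $[1/(2m),1/m]$. Choose integers $0<h_1<h_2<\cdots$ with $h_m^2\pi_m\ge4m^2$, and set
$$U:=\{0,h_1,h_2,\dots\},\qquad \ell(0):=3,\qquad \ell(h_m):=3/m,$$
$$k(x,u):=\mathrm{dist}\big(x,\mathbb R\setminus(0,\ell(u))\big).$$
Take $f=\mathbf 1_{\{x>0\}}$ and
$$dX=\mathbf 1_{\{\nu=0\}}\,ds,\qquad dY=-k(X,\nu)\,ds+Y\,dW .$$
The coefficients are Lipschitz, because $k$ is bounded and $1$-Lipschitz in $x$, and $U$ consists of integers. Assumption 3.1 holds vacuously, since $\mathcal N_0$ is empty when $y\ne0$.

The process $Y/\mathcal E$ is non-increasing. A constant control $h_m$ with $x\notin(0,3/m)$ keeps both $X$ and $Y/\mathcal E$ constant. Thus $D=\{y\ge0\}$, $w=0$, and $V\ge\mathbf 1_{\{x>0\}}$ on $D$.

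We claim that $V(p_0)=0$ at $p_0=(0,0,1)$. Let $\nu\in\mathcal U$ meet the constraint from $p_0$, which means
$$\int_0^1k(X_s,\nu_s)\,\mathcal E_s^{-1}ds\le1\quad\text{a.s.} \tag{4.1}$$
Let $\tau_m$ be the first time $X$ reaches $1/m$, and put
$$G_m:=\{\tau_m\le1-1/m,\ \mathcal E_{\tau_m}\le m\},\qquad L_m:=[\tau_m+1/(2m),\ \tau_m+1/m].$$
Given $G_m$, the strong Markov property shows that $\mathcal E\le1/(4m^2)$ throughout $L_m$ with probability at least $\pi_m$.

On that event, $X\in[1/m,2/m]$ during $L_m$, so the integrand in (4.1) is at least $4m$ at those times of $L_m$ when $\nu\le h_m$. Since $L_m$ has length $1/(2m)$, we must have $\nu>h_m$ for a time at least $1/(4m)$. Therefore
$$\|\nu\|^2\ge\frac{h_m^2\pi_m}{4m}\,\mathbb P[G_m]\ge m\,\mathbb P[G_m],$$
and $\mathbb P[G_m]\to0$. On $\{X_1>0\}$, the event $G_m$ occurs for all large $m$. So $\mathbb P[X_1>0]=0$, which proves the claim.

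It follows that $\varphi:=x-|p-p_0|^4$ touches $V_*$ strictly from below at $p_0\in O$. But $(-\partial_t\varphi+H^*\varphi)(p_0)=-1$, so (3.2) fails.

## 5 Proof of the PDE characterization

We use the following classical result of von Neumann and Aumann; see [10, Theorem III.22].

**Measurable section theorem.** *Let $(\Omega,\mathcal G,\mathbb P)$ be a complete probability space, $E$ a Polish space, and $\Gamma\in\mathcal G\otimes\mathcal B(E)$. If almost every $\omega$-section of $\Gamma$ is non-empty, there is a $\mathcal G$-measurable map $\beta:\Omega\to E$ with $(\omega,\beta(\omega))\in\Gamma$ for almost every $\omega$.*

### 5.1 Restarting at a stopping time

The reward of the problem with its clock reset to $0$ is
$$I(p;\alpha):=\mathbb E\big[\bar f(Z^\alpha_{0,z}(T-t))\big],\qquad (p,\alpha)\in S\times\mathcal U .$$
This function is Borel. Indeed, it would be continuous if $\bar f$ were bounded and continuous, and the monotone class theorem extends measurability to $\bar f^+$ and $\bar f^-$.

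Let $\mathcal P$ be the predictable $\sigma$-field of the unaugmented filtration $(\mathcal F^\circ_s)$. We work with Borel versions of random variables, and with $\mathcal P$-measurable versions of controls and of continuous adapted processes.

Fix $p\in S$, $\nu\in\mathcal U$ and a stopping time $\theta$ with values in $[t,T]$. Put
$$\Theta:=(\theta,Z^\nu_p(\theta)),\qquad B:=W_{(\theta+\cdot)\wedge T}-W_\theta,\qquad (\omega\oplus\omega')_s:=\omega_{s\wedge\theta(\omega)}+\omega'_{(s-\theta(\omega))^+}.$$
We *freeze* a random variable $\xi$ and a process $h$ at $\omega$ by setting
$$\xi^\omega(\omega'):=\xi(\omega\oplus\omega'),\qquad h^\omega_s(\omega'):=h_{\theta(\omega)+s}(\omega\oplus\omega'),\quad 0\le s\le T-\theta(\omega).$$
Freezing preserves predictability. A frozen control is extended by $u_*$ after $T-\theta(\omega)$.

Given $\mathcal F_\theta$, the process $B$ is a Brownian motion stopped at $T-\theta$. Hence, for $\xi\ge0$,
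$$\mathbb E[\xi\,|\,\mathcal F_\theta](\omega)=\mathbb E[\xi^\omega]\quad\text{for a.e. }\omega. \tag{5.1}$$
So, for a.e. $\omega$, freezing preserves a given almost sure identity and turns an $\mathcal F_\theta$-measurable $\xi$ into the constant $\xi(\omega)$. Also $\nu^\omega\in\mathcal U$ for a.e. $\omega$, because
$$\|\nu^\omega\|^2\le\mathbb E\Big[\int_0^T|\nu_s|^2ds\,\Big|\,\mathcal F_\theta\Big](\omega)+T|u_*|^2. \tag{5.2}$$

**Lemma 5.1.** (i) *For a.e. $\omega$,*
$$\mathbb E[\bar f(Z^\nu_p(T))\,|\,\mathcal F_\theta](\omega)=I(\Theta(\omega);\nu^\omega).$$

(ii) *If $\beta:\Omega\to\mathcal U$ is $\mathcal F_\theta$-measurable and $\mathbb E\|\beta\|^2<\infty$, there is $\tilde\nu\in\mathcal U$ such that*
$$\mathbb E[\bar f(Z^{\tilde\nu}_p(T))\,|\,\mathcal F_\theta]=I(\Theta;\beta)\quad\text{a.s.}$$

**Proof.** (i) Let $h$ be predictable and square integrable, and $M:=\int_0^\cdot h\,dW$. We claim that, for a.e. $\omega$,
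$$M^\omega-M^\omega_0=\int_0^\cdot h^\omega dW\quad\text{a.s.} \tag{5.3}$$
For elementary $h$ this is an identity between finite sums. In general, take elementary $h^n$, with integrals $M^n$, such that $\sum_n\|h^n-h\|^2<\infty$. By Doob's inequality,
$$\xi:=\sum_n\Big(\int_0^T|h^n_s-h_s|^2ds+\sup_s|M^n_s-M_s|^2\Big)$$
is integrable. By (5.1), $\mathbb E[\xi^\omega]<\infty$ for a.e. $\omega$, and for such $\omega$ both sides of (5.3) pass to the limit.

Write $Z=Z^\nu_p$ and take $h=\sigma_Z(Z,\nu)\mathbf 1_{(t,T]}$. By (5.3), $Z^\omega$ solves (2.1) on $[0,T-\theta(\omega)]$ with control $\nu^\omega$ and initial value $Z(\theta)(\omega)$. By uniqueness,
$$Z(T)^\omega=Z^{\nu^\omega}_{0,Z(\theta)(\omega)}(T-\theta(\omega))\quad\text{a.s.}$$
Now apply (5.1) to $\bar f^\pm(Z(T))$.

(ii) Since $L^2(\mathcal F_\theta;L^2(\mathcal P))=L^2(\mathcal F_\theta\otimes\mathcal P)$, there is an $\mathcal F_\theta\otimes\mathcal P$-measurable $b$ with $b(\omega,\cdot,\cdot)=\beta(\omega)$ for a.e. $\omega$. Replace by $u_*$ any value of $b$ outside $U$, and set
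$$\tilde\nu_s(\omega):=\nu_s(\omega)\mathbf 1_{\{s\le\theta(\omega)\}}+b\big(\omega,s-\theta(\omega),B(\omega)\big)\mathbf 1_{\{s>\theta(\omega)\}} .$$
The second term is progressively measurable and, for a.e. $\omega$, freezes to $b(\omega,\cdot,\cdot)$ on $(0,T-\theta(\omega)]$. By the monotone class theorem, it suffices to check this for the indicator of $C\times(s_1,s_2]\times C'$, with $C\in\mathcal F_\theta$ and $C'\in\mathcal F^\circ_{s_1}$. The term is then $\mathbf 1_C\mathbf 1_{C'}(B)\mathbf 1_{(\theta+s_1,\theta+s_2]}$, for which both facts are immediate.

By (5.1), $\|\tilde\nu\|^2\le\|\nu\|^2+\mathbb E\|\beta\|^2$, so $\tilde\nu\in\mathcal U$. The controls $\nu$ and $\tilde\nu$ give the same $\Theta$, and (i) applied to $\tilde\nu$ concludes. $\square$

Take $\theta=t$. Part (i) gives $J(p;\nu)\le\sup_\alpha I(p;\alpha)$ for every $\nu\in\mathcal U$. With $\nu\equiv u_*$ and $\beta\equiv\alpha$, the control built in (ii) is a function of $B$ alone, so it belongs to $\mathcal U^t$. Hence
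$$V(p)=\sup_{\nu\in\mathcal U}J(p;\nu)=\sup_{\alpha\in\mathcal U}I(p;\alpha),\qquad p\in S. \tag{5.4}$$

**Lemma 5.2.** *Let $\Theta$ take its values in a compact set $K\subset S$, and let $\psi$ be continuous on $K$.*

(i) *If $V\le\psi$ on $K$, then $J(p;\nu)\le\mathbb E[\psi(\Theta)]$.*

(ii) *Let Assumption 2.1 hold, let $\nu\in\mathcal U^t$ be bounded, and let $K\subset O$. Then $p\in D$. If moreover $V\ge\psi$ on $K$, then $V(p)\ge\mathbb E[\psi(\Theta)]$.*

**Proof.** Part (i) follows from Lemma 5.1(i), since $I\le V$ by (5.4).

For (ii), let $\kappa$ be the majorant in Assumption 2.1. As $I$ is Borel, the section theorem gives an $\mathcal F_\theta$-measurable $\beta_0:\Omega\to\mathcal U$ with
$$I(\Theta;\beta_0)>-\infty,\qquad\|\beta_0\|^2\le\kappa+1\quad\text{a.s.}$$
Let $\tilde\nu$ be given by Lemma 5.1(ii). The conditional expectation of $\bar f(Z^{\tilde\nu}_p(T))$ is a.s. finite, so $\tilde\nu$ meets the constraint and $J(p;\tilde\nu)$ is finite. Thus $I(\Theta;\beta_0)$ is integrable, and $p\in D$ by (5.4).

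Suppose now that $V\ge\psi$ on $K$, and let $\varepsilon>0$. By (5.4) and the section theorem, there is an $\mathcal F_\theta$-measurable $\beta_1$ with $I(\Theta;\beta_1)>\psi(\Theta)-\varepsilon$ a.s. Apply Lemma 5.1(ii) to the map equal to $\beta_1$ on $\{\|\beta_1\|\le n\}$ and to $\beta_0$ elsewhere. With (5.4), this gives
$$V(p)\ge\mathbb E\big[(\psi(\Theta)-\varepsilon)\mathbf 1_{\{\|\beta_1\|\le n\}}+I(\Theta;\beta_0)\mathbf 1_{\{\|\beta_1\|>n\}}\big].$$
Let $n\to\infty$, then $\varepsilon\to0$. $\square$

### 5.2 The equation and the terminal condition

Given $p_0$ and $r>0$, with $r<T-t_0$ if $t_0<T$, let
$$Q:=\{p\in S:\ t<T,\ |p-p_0|<r\},\qquad\Sigma:=\bar Q\setminus Q .$$
A point of the compact set $\Sigma$ satisfies $|p-p_0|=r$ or $t=t_0=T$.

From now on $\theta$ is the exit time of $(s,Z^\nu_p(s))$ from $Q$, for a starting point $p\in Q$. Thus $\Theta\in\Sigma$. For $\psi\in C^{1,2}(S)$, Itô's formula gives
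$$\mathbb E[\psi(\Theta)]=\psi(p)+\mathbb E\int_t^\theta\mathcal L^{\nu_s}\psi(s,Z^\nu_p(s))\,ds. \tag{5.5}$$
The stochastic integral is a martingale because $Q$ is bounded and $\nu$ is square integrable.

**Proof of part 1.** Suppose that (3.2) fails, and put
$$\psi:=\varphi-|p-p_0|^4-\lambda(t_0-t).$$
We choose $\lambda\ge0$ and $u\in U$ so that $\mathcal L^u\psi(p_0)>0$. If $t_0<T$, take $\lambda=0$; the failure of (3.2) provides $u$. If $t_0=T$, take $u=u_*$ and $\lambda$ large. For small $r$,
$$\bar Q\subset O,\qquad\mathcal L^u\psi\ge0\ \text{ on }Q,\qquad V\ge\psi+r^4\ \text{ on }\Sigma .$$
The last inequality holds where $t<T$ because $V\ge V_*\ge\varphi$. It holds where $t=T$ because there $V=f$, and $f_*(z_0)>\psi(p_0)$.

Apply Lemma 5.2(ii) and (5.5) with the constant control $u$. They give $V\ge\psi+r^4$ on $Q$. Hence $V_*(p_0)\ge\varphi(p_0)+r^4$, a contradiction. $\square$

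**Proof of part 3.** Suppose that (3.4) fails, and put
$$\psi:=\varphi+|p-p_0|^4+\lambda(t_0-t).$$
Take $\lambda=0$ if $t_0<T$, and $\lambda\ge0$ large if $t_0=T$. In both cases $(-\partial_t\psi+H_*\psi)(p_0)>0$. For small $r$,
$$\mathcal L^u\psi\le0\ \text{ on }Q\text{ for all }u\in U,\qquad V\le\psi-r^4\ \text{ on }\Sigma .$$
The first inequality holds because $H_*$ is lower semicontinuous and $H_*\le H^u$. The second holds where $t<T$ because $V\le\bar V\le\varphi$ on $D$, by (2.2), while $V=-\infty$ outside $D$. It holds where $t=T$ because there $V\le f$, and $f^*(z_0)<\psi(p_0)$.

Apply Lemma 5.2(i) and (5.5) with an arbitrary control. They give $V\le\psi-r^4$ on $Q$. Hence $\bar V(p_0)\le\varphi(p_0)-r^4$, a contradiction.

The assertion about $V^*$ follows because $V^*=\bar V$ on $O$, and on $\bar O$ under (3.1). $\square$

### 5.3 The spatial boundary

**Proof of part 2.** Suppose that $F^{\phi*}(p_0,q,A)<+\infty$ for some $(q,A)$. Then there is $\gamma>0$ such that $U_\gamma(p,\phi)\neq\emptyset$ for all $p$ near $p_0$. We shall find a point of $D$ strictly below the graph of $w$.

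Pick $u_0\in U_\gamma(p_0,\phi)$ and set
$$\rho(p):=y-\phi(t_0,x)-\big(\partial_t\phi(t_0,x_0)+\gamma/2\big)(t-t_0),$$
so that $\mathcal L^{u_0}\rho(p_0)\ge\gamma/2$.

Near $x_0$, the $C^1$ map $D\phi(t_0,\cdot)$ agrees with a globally Lipschitz one. Also $\mathcal N_0(z,D\phi(t_0,x))\ne\emptyset$ for $z$ near $z_0$. By Assumption 3.1 and continuity, for small $r$ there is a Lipschitz map $\hat u:\bar Q\to U$ with
$$\sigma_Z(z,\hat u(p))^\top D\rho(p)=0,\qquad\mathcal L^{\hat u(p)}\rho(p)\ge0\qquad\text{on }\bar Q. \tag{5.6}$$

Reduce $r$ so that, on $\bar Q\cap\{t\ge t_0\}$, we have $\rho\le y-\phi(t,x)$, and $w<\phi$ unless $(t,x)=(t_0,x_0)$. Since $p_0\notin\Sigma$, it follows that $\rho<0$ on the compact set $\Sigma\cap\{t\ge t_0,\ y\le w(t,x)\}$. Hence there is $\eta\in(0,r)$ such that
$$K:=\Sigma\cap\{t\ge t_0,\ \rho\ge-\eta\}\subset O .$$

Extend $\hat u$ to $S$ by composing it with the projection onto the compact convex set $\bar Q$. Solve (2.1) with this Lipschitz feedback from $p:=(t_0,x_0,y_0-\eta)\in Q$. This defines a bounded control $\nu\in\mathcal U^{t_0}$, taken equal to $u_*$ before $t_0$.

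By (5.6) and Itô's formula, $\rho$ does not decrease along the trajectory up to $\theta$. As $\rho(p)=-\eta$, we get $\Theta\in K$ a.s. Lemma 5.2(ii) then gives $p\in D$. This is impossible, since $y_0-\eta<w(t_0,x_0)$. $\square$
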